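\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Rm}{R_{\max}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Convergence of the Bayesian Bradley Terry Model\\ under Arbitrary Pair Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning for comparative judgement chooses each pair in the light of earlier outcomes. Jayasinghe et al.\ proved posterior consistency and a Bernstein--von Mises (BvM) theorem in this setting. They assume that the number of items $N$ is fixed, that every pair receives a positive share of the comparisons, and that the normalised information converges. We remove all three assumptions. Let $\lambda_K$ be the smallest eigenvalue of the information after $K$ comparisons. Under any selection method, with high probability and at all times at once, the posterior is within $C\sqrt{N/\lambda_K}$ of the usual Gaussian in total variation. This order is optimal. Any $q$ score contrasts admit a Gaussian approximation whose error bound has no dependence on $N$. A score difference with small effective resistance $R$ is learned with squared error $O(R\{N\log N+\log\log(1/R)\})$, and a Swiss tournament shows that the factor $N\log N$ is needed. For fixed $N$, the posterior is consistent exactly when the pairs compared infinitely often form a connected graph. We verify this condition for purely greedy entropy and KG-Entropy selection.
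\end{abstract}

\section{Introduction}

In comparative judgement (CJ), assessors choose the better of two pieces of work, and the Bradley Terry (BT) model~\cite{BT} converts their choices into scores. Each judgement has a cost, so pairs are often selected adaptively. Bayesian inference suits this practice because the selection rule cancels from the posterior. It remains to be shown that the posterior finds the true scores, and that the Gaussian approximations used to summarise it are accurate.

Jayasinghe, Walton, Rahat, Gray and Wheadon~\cite{source} address both questions in their main theorem. For a fixed number of items, they obtain consistency if every pair has positive long-run frequency (their Assumption~5b). They obtain a BvM theorem if the normalised Fisher information also converges (their Assumption~5c). Both limits hold in probability, and the Gaussian approximation comes with no error bound. Their best performing selectors neglect many pairs, so they add random exploration in order to apply the theorem.

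Three questions follow: (i) how much exploration is really needed; (ii) how the error depends on the budget and on the number of items; (iii) whether greedy selectors converge unaided. This paper contributes the following answers.
\begin{itemize}
\item A finite-sample BvM theorem for every selection method and every $N$, with the optimal error $C\sqrt{N/\lambda_K}$. There is no condition on the largest eigenvalue or on the growth of $\lambda_K$ relative to $K$.
\item A dimension-free BvM theorem for score contrasts. It holds for every data set, and its error bound is computed from the fitted model.
\item A contraction rate for each score difference in terms of effective resistance, with the exact worst-case dependence on $N$.
\item For fixed $N$, a necessary and sufficient condition for almost sure consistency. The condition holds for two greedy selectors of~\cite{source}, one of which provably violates Assumption~5b.
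\end{itemize}

Section~\ref{s:bg} reviews earlier work, and Section~\ref{s:meth} sets up the model. Section~\ref{s:conv} contains the convergence proof. Section~\ref{s:ex} shows by example that the bounds are sharp, and Section~\ref{s:con} concludes.

\section{Background and Literature Review}\label{s:bg}

\subsection{Inference from adaptively collected data}
The classical condition for strong consistency under adaptive designs is $\log\lambda_{\max}=o(\lambda_{\min})$. It is due to Lai and Wei~\cite{LW} for linear models, and to Chen, Hu and Ying~\cite{CHY} for generalised linear models. Pronzato~\cite{Pronzato} showed that on a finite design space it suffices for the information to grow faster than $\log\log K$. Our consistency statement for fixed $N$ is close in spirit to his.

The closest BvM theorems are those of Du, Nair and Janson~\cite{DNJ}, which need no limiting information matrix. They cover Gaussian linear models under the Lai--Wei condition, and bandits with a separate parameter for each arm under divergence of the counts alone. These are limits in probability in fixed dimension. The BT likelihood is not Gaussian, and it does not separate over pairs once the comparison graph has a cycle. In high-dimensional linear regression, adaptivity can cost a factor of the dimension in a single coordinate~\cite{Lin}, and further logarithmic losses are possible~\cite{Latt}.

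\subsection{The Bradley Terry model with many items}
For non-adaptive designs, effective resistance appears in the error bounds of Hendrickx, Olshevsky and Saligrama~\cite{HOS} and of Chen~\cite{Chen}. Uniform consistency on general graphs is studied in~\cite{HXC,HLX}. Yang and Ma~\cite{YM} bound the largest error of the maximum likelihood estimator (MLE) by $\sqrt{(\log N)^3/\lambda}$, up to dynamic range factors, where $\lambda$ is the spectral gap. They allow one round of outcome-dependent additions to a well-connected design, and leave the error of individual score differences as an open question. These papers concern point estimates. Hamilton and Tawn~\cite{HT} study the extra bias caused by adaptive scheduling in CJ.

\subsection{Gaussian approximation of posteriors}
Katsevich~\cite{Kat} proved BvM theorems in dimension $d\ll\sqrt n$, including one for logistic regression with independent Gaussian covariates. She identified the cubic term as the leading error of the Laplace approximation in~\cite{Kat2}, and our first lower bound follows that idea. Finite-dimensional marginals in high-dimensional regression are studied in~\cite{SS}.

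Our proofs use several established techniques. These are Stein's identity for posteriors~\cite{Weng}, variance inequalities within Stein's method~\cite{Chat}, the logarithmic Sobolev inequality for Laplace approximations~\cite{KGB}, self-concordance of the logistic loss~\cite{Bach}, and time-uniform bounds over geometric scales~\cite{Howard}. The rounding in Lemma~\ref{l:score} is a variant of Maurey's empirical method.

\subsection{Convergence of selection methods}
He, Liu and Sun~\cite{HLS} prove strong ranking consistency for a Bayesian BT selector whose sampling probabilities stay bounded away from zero. For greedy methods, the usual argument is that an alternative sampled forever loses its value while a neglected one does not~\cite{FP,BBG}. Such results typically hold for almost every parameter under the prior. We use the same principle at every fixed vector of distinct scores.

\section{Methodology}\label{s:meth}

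\subsection{Bayesian Bradley Terry Model}
Scores lie in $\cC=\{\theta\in\R^N:\mathbf 1^\top\theta=0\}$. Gradients, inverses and eigenvalues are taken on $\cC$. For a pair $e=(i,j)$ and $u\in\R^N$, let $x_e=\mathbf e_i-\mathbf e_j$ and $u_e=x_e^\top u$. Write $\osc(u)=\max_e|u_e|$ and $\|u\|_A^2=u^\top Au$. Note that $\|u\|_\infty\le\osc(u)$ on $\cC$.

Let $\sigma$ be the logistic function. At time $t$ the pair $e_t$ is compared, and $y_t=1$ if its first item wins, with $y_t=0$ otherwise. After $K\geq1$ comparisons, pair $e$ has been used $k_e$ times. The log-likelihood is $\ell_K(\theta)=\sum_{t\le K}\{y_t\theta_{e_t}-\log(1+\exp\theta_{e_t})\}$, and $\hat\theta$ denotes the MLE. Under the prior $\cN_\cC(0,s^2I)$, the posterior is
\[
\Pi_K(d\theta)\propto\exp\{-V(\theta)\}\,d\theta,\qquad V(\theta)=-\ell_K(\theta)+\frac{\|\theta\|^2}{2s^2}.
\]
Its mean is $m$, its covariance is $\Sigma$, and $\E_\Pi$ denotes posterior expectation. We often omit the index $K$.

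\subsection{Information and effective resistance}
For weights $w_e\ge0$, let $L_w=\sum_ew_ex_ex_e^\top$. Define
\[
w_e(\theta)=k_e\sigma'(\theta_e),\qquad J(\theta)=L_{w(\theta)},\qquad H(\theta)=\nabla^2V(\theta)=J(\theta)+s^{-2}I .
\]
With $\theta^*$ the true score vector, we abbreviate $w^*=w(\theta^*)$, $J=J(\theta^*)$, $\hat J=J(\hat\theta)$, $H=H(m)$ and $S=\nabla\ell_K(\theta^*)$. Our bounds involve
\[
\lambda_K=\lambda_{\min}(J),\qquad R_e=x_e^\top J^{-1}x_e,\qquad \Rm=\max_eR_e,\qquad \rho_K=\max_{e:\,k_e>0}x_e^\top H^{-1}x_e .
\]
Here $R_e$ is the effective resistance across $e$ in the network with conductances $w^*$, and $\Rm=\infty$ if $J$ is singular. We have $\Rm\le2/\lambda_K$ and $u_e^2\le R_e\|u\|_J^2$. The quantity $\rho_K$ does not involve $\theta^*$.

\subsection{Greedy pair selection and reliability}\label{s:sel}
We consider two selectors from~\cite{source}, with exact posterior computations and arbitrary tie-breaking.
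\begin{enumerate}
\item \textbf{Entropy.} Maximise the binary entropy of $\Pr(i\succ j)$. For this probability we take the formula $\Phi(m_e/\sqrt{v_e})$ of~\cite[Section 3.3]{source}, where $v_e=x_e^\top\Sigma x_e$. The rule therefore minimises $\zeta_e=|m_e|/\sqrt{v_e}$.
\item \textbf{KG-Entropy.} Maximise the expected reduction in the mean entropy of the item ranks. This knowledge gradient is the average mutual information $N^{-1}\sum_iI(\mathrm{rank}_i;y)$, where $\theta\sim\Pi_K$ and $y\mid\theta\sim\mathrm{Bernoulli}(\sigma(\theta_e))$.
\end{enumerate}
The Posterior Separation Reliability of~\cite{source} is $\mathrm{PSR}=1-\tr\Sigma/\|m\|^2$.

\section{Convergence of the Bayesian Bradley Terry Model}\label{s:conv}

We treat the shape and the location of the posterior separately. Lemmas~\ref{l:cov} and~\ref{l:gauss} show that the shape is Gaussian when $\rho_K$ is small, however the data arose. Lemmas~\ref{l:score}--\ref{l:mean} locate the posterior. Their main idea is that the error in a score difference is the inner product of $S$ with an electrical potential. Such a potential can be rounded to $O(N)$ levels at little cost, however unbalanced the design. Lemma~\ref{l:disc} describes what happens when information fails to accumulate.

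\subsection{Assumptions}
\begin{enumerate}
\item \textbf{True scores.} $N\ge2$ is arbitrary, and $\theta^*\in\cC$ satisfies $\|\theta^*\|^2\le\beta^2N$.
\item \textbf{Adaptive sampling.} The outcomes are adapted to a filtration $(\mathcal F_t)$, which may include auxiliary randomness. The pair $e_t$ is $\mathcal F_{t-1}$-measurable, and $y_t\mid\mathcal F_{t-1}\sim\mathrm{Bernoulli}(\sigma(\theta^*_{e_t}))$.
\item \textbf{Gaussian prior.} The prior is $\cN_\cC(0,s^2I)$ with $0<s<\infty$.
\end{enumerate}
These assumptions hold throughout. The last two are Assumptions 3 and 6 of~\cite{source}, and the first is no restriction when $N$ is fixed. The constants $c,C>0$ may change from line to line. They are universal in Lemmas~\ref{l:cov}--\ref{l:mle}, and may depend on $\beta$ and $s$ afterwards.

\subsection{Foundation Lemmas}
We use the following published inequalities.
\begin{enumerate}[label=(T\arabic*)]
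\item \emph{Brascamp--Lieb}~\cite{BL}. Under a density proportional to $\exp(-U)$ with $\nabla^2U\succ0$, every smooth square-integrable $f$ satisfies $\Var f\le\E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$.
\item \emph{Gaussian logarithmic Sobolev}~\cite{Gross}. A smooth positive density $p$ on $\R^q$ satisfies $\mathrm{KL}(p\,\|\,\cN(0,I))\le\frac12\int\|\nabla\log p(y)+y\|^2p(y)\,dy$. We combine this with Pinsker's inequality $2\TV^2\le\mathrm{KL}$.
\item \emph{Log-concave tails}~\cite[Section 5]{LV}. A linear functional $Z$ of a log-concave vector, with mean $0$ and variance $v$, satisfies $P(|Z|>t\sqrt v)\le\exp(1-t)$. Hence there is a universal $v_0>0$ such that $v\le v_0$ implies $\E\exp|Z|\le2$ and $\E[Z^2\exp|Z|]\le Cv$.
\end{enumerate}
We also need two elementary facts. Since $|\sigma''|\le\sigma'$,
\begin{equation}\label{e:sc}
\exp(-|t|)\le\sigma'(a+t)/\sigma'(a)\le\exp|t| .
\end{equation}
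If $L_w+\alpha I\succ0$ with $\alpha\ge0$, and $b=\sum_{e:w_e>0}a_ex_e+\alpha u$ with $u\in\cC$, then Cauchy--Schwarz gives
\begin{equation}\label{e:th}
b^\top(L_w+\alpha I)^{-1}b\le\sum_{e:w_e>0}a_e^2/w_e+\alpha\|u\|^2 .
\end{equation}
Set $c_0=v_0/4$. In the next two proofs, $w_e=w_e(m)$, $Z_e=\theta_e-m_e$, and sums over pairs are restricted to $k_e>0$.

\begin{lemma}[Posterior covariance]\label{l:cov}
For any data with $\rho_K\le c_0$, we have $\Sigma\preceq2H^{-1}$.
\end{lemma}

\begin{proof}
We deform the posterior while keeping its mean fixed. For $a\ge0$, the function
\[
h\mapsto\log\int_\cC\exp\{-V(\theta)-\tfrac a2\|\theta\|^2+h^\top(\theta-m)\}\,d\theta
\]
is smooth, has a positive definite Hessian, and tends to infinity with $\|h\|$. Its minimiser $h_a$ is continuous in $a$ by the implicit function theorem, and $h_0=0$. The normalised integrand at $h_a$ is a log-concave law $\mu_a$ with mean $m$, and $\mu_0=\Pi_K$. Let $v(a)$ be the largest variance of $\theta_e$ under $\mu_a$ among pairs with $k_e>0$. This function is continuous, and (T1) gives $v(a)\le2/a$.

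Suppose that $v(a)\le v_0$. Given $b\in\cC$, put $u=H^{-1}b$, so that $b=\sum_ew_eu_ex_e+s^{-2}u$. By (T1), \eqref{e:th}, \eqref{e:sc} and (T3),
\begin{equation}\label{e:boot}
\Var_{\mu_a}(b^\top\theta)\le\E_{\mu_a}[b^\top H(\theta)^{-1}b]\le\sum_ew_eu_e^2\,\E_{\mu_a}\exp|Z_e|+s^{-2}\|u\|^2\le2\,b^\top H^{-1}b .
\end{equation}
In particular $v(a)\le2\rho_K\le v_0/2$. Thus $v$ takes no value in $(v_0/2,v_0]$. It is continuous and tends to zero, so $v(0)\le v_0/2$. Therefore \eqref{e:boot} holds at $a=0$.
\end{proof}

\begin{lemma}[Dimension-free Gaussian approximation]\label{l:gauss}
For any data with $\rho_K\le c_0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every linear map $A$ from $\cC$ onto $\R^q$, the posterior law of $A\theta$ is within $C\sqrt{q\rho_K}$ of $\cN(Am,AH^{-1}A^\top)$ in total variation.
\item $|b^\top\Sigma b-b^\top H^{-1}b|\le C\sqrt{\rho_K}\;b^\top H^{-1}b$ for every $b\in\cC$.
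\item $\|\nabla V(m)\|_{H^{-1}}^2\le CN\rho_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The posterior has Gaussian tails and $\nabla V$ grows at most linearly, so we may integrate by parts freely. In particular $\E_\Pi\nabla V=0$. For $u\in\cC$, let
\[
G_u(\theta)=u^\top\nabla V(\theta)-u^\top H(\theta-m).
\]
This function has mean zero and gradient $\sum_e\{w_e(\theta)-w_e\}u_ex_e$. By \eqref{e:sc},
\[
\{w_e(\theta)-w_e\}^2/w_e(\theta)\le4w_e\sinh^2(Z_e/2)\le w_eZ_e^2\exp|Z_e| .
\]
Now (T1), \eqref{e:th}, Lemma~\ref{l:cov} and (T3) give
\begin{equation}\label{e:G}
\E_\Pi G_u^2\le\sum_ew_eu_e^2\,\E_\Pi[Z_e^2\exp|Z_e|]\le C\rho_K\|u\|_H^2 .
\end{equation}

(i) Let $Y=(AH^{-1}A^\top)^{-1/2}A(\theta-m)$, and let $p$ be its density. Then $Y_l=u_l^\top H(\theta-m)$ for some $H$-orthonormal vectors $u_1,\dots,u_q$. For a smooth compactly supported $f$, integration by parts along $u_l$ gives
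\begin{equation}\label{e:stein}
\E_\Pi\,\partial_lf(Y)=\E_\Pi[f(Y)\,u_l^\top\nabla V]=\E_\Pi[f(Y)(Y_l+G_{u_l})].
\end{equation}
Hence $\partial_l\log p(Y)+Y_l=-\E_\Pi[G_{u_l}\mid Y]$. By (T2), Jensen's inequality and \eqref{e:G}, $\mathrm{KL}(p\,\|\,\cN(0,I))\le Cq\rho_K$. Pinsker's inequality gives the claim.

(ii) Take $q=1$ and $A=b^\top\ne0$. Identity \eqref{e:stein} also holds for $f(y)=y$, and reads $1=\E_\Pi Y^2+\E_\Pi[YG_{u_1}]$. Lemma~\ref{l:cov} gives $\E_\Pi Y^2\le2$, so the last term is at most $C\sqrt{\rho_K}$ in absolute value.

(iii) We have $\nabla V(m)=\nabla V(m)-\E_\Pi\nabla V=-\sum_ea_ex_e$, where $a_e=k_e\E_\Pi[\sigma(\theta_e)-\sigma(m_e)]$. The linear Taylor term has mean zero, so
\[
|a_e|\le w_e\E_\Pi[Z_e^2\exp|Z_e|]\le Cw_e\,x_e^\top H^{-1}x_e .
\]
By \eqref{e:th}, the squared norm is at most $C\rho_K\sum_ew_ex_e^\top H^{-1}x_e=C\rho_K\tr\{H^{-1}J(m)\}\le CN\rho_K$.
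\end{proof}

From now on, fix $\delta\in(0,1)$ and define
\[
g(r)=\log\log(3+1/r),\qquad\Gamma(n,r)=n\log(2N^2)+2g(r)+\log(5/\delta).
\]

\begin{lemma}[Uniform control of the score]\label{l:score}
There is an event $\cE_\delta$ of probability at least $1-\delta$ on which the following holds for all $K$, all $n,r>0$ and all $\psi\in\R^N$. If $\psi$ has at most $n$ non-zero coordinates, $r\Gamma(n,r)\le1/4$, and
\begin{equation}\label{e:adm}
\|\psi\|_\infty\le r,\qquad\sum_ew^*_e\psi_e^2\le3r,\qquad\sum_ew_e^*|\psi_e|\le3N,
\end{equation}
then $|\psi^\top S|\le14\sqrt{r\Gamma(n,r)}$.
\end{lemma}

\begin{proof}
We have $\exp(x)\le1+x+x^2$ for $|x|\le1$. Hence, for a fixed $u$ with $\osc(u)\le1$, the process $\exp(u^\top S-\sum_ew_e^*u_e^2)$ is a non-negative supermartingale in $K$ that starts at $1$. Apply Ville's maximal inequality to each $u=2^{-l}z/N$, where $l\ge1$ is an integer and $z\in\{-N,\dots,N\}^N$. Let $n(z)$ count the non-zero coordinates of $z$. Since
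\[
\sum_{l,z}l^{-2}(2N^2)^{-n(z)}=\frac{\pi^2}{6}\Big(1+\frac1N\Big)^N<5,
\]
there is an event $\cE_\delta$ of probability at least $1-\delta$ on which
\begin{equation}\label{e:grid}
u^\top S\le\sum_ew_e^*u_e^2+n(z)\log(2N^2)+2\log l+\log(5/\delta)\qquad\text{for all }K,l,z.
\end{equation}

Fix an outcome in $\cE_\delta$, and write $\Gamma=\Gamma(n,r)>1$. Choose $l\ge1$ with $\sqrt{r\Gamma}\le2^{-l}<2\sqrt{r\Gamma}$. Then $l\le\frac12\log_2(1/r)$, so $\log l\le g(r)$. Put $t=2^{-l}/r$ and $h=2^{-l}/N$. Using a single uniform variable $U$ on $[0,1)$, define
\[
z_i=\lfloor t\psi_i/h+U\rfloor,\qquad u=hz .
\]
Then $|z_i|\le N$, $n(z)\le n$ and $\E_Uu=t\psi$. Each difference $z_e$ equals the floor or the ceiling of its mean $t\psi_e/h$, so its variance is at most $t|\psi_e|/h$. Therefore $\E_Uu_e^2\le t^2\psi_e^2+ht|\psi_e|$. Average \eqref{e:grid} over $U$, and use $hN=tr$ and $\Gamma\le t^2r$:
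\[
t\,\psi^\top S\le3t^2r+3htN+\Gamma\le7t^2r .
\]
Thus $\psi^\top S\le7\cdot2^{-l}\le14\sqrt{r\Gamma}$. The same argument applies to $-\psi$.
\end{proof}

\begin{lemma}[Electrical potentials]\label{l:el}
Let the weights $w$ form a connected graph, and let $\varphi=L_w^{-1}x_{(i,j)}$. Then $\|\varphi\|_\infty\le x_{(i,j)}^\top L_w^{-1}x_{(i,j)}$. If $f$ is non-decreasing and $1$-Lipschitz, and $\psi=f(\varphi)$ coordinatewise, then
\[
\sum_ew_e|\psi_e|\le N,\qquad\sum_ew_e\psi_e^2\le2\|\psi\|_\infty .
\]
\end{lemma}

\begin{proof}
By the maximum principle, $\varphi$ is largest at $i$ and smallest at $j$. This gives the first claim. The currents $w_e|\varphi_e|$, directed from higher to lower potential, form an acyclic unit flow from $i$ to $j$. Such a flow is a convex combination of simple paths, so $\sum_ew_e|\psi_e|\le\sum_ew_e|\varphi_e|\le N-1$. Finally $\psi_e^2\le\psi_e\varphi_e$, and $\sum_ew_e\psi_e\varphi_e=\psi^\top L_w\varphi=\psi_i-\psi_j$.
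\end{proof}

For a constant $C_0\geq1$, consider the following two conditions on the realised design at time $K$:
\begin{align}
\lambda_K&\ge C_0\{N+\log(1/\delta)\},\tag{E}\label{E}\\
1/\Rm&\ge C_0\{N\log N+\log(1/\delta)\}.\tag{R}\label{R}
\end{align}
Each of them implies $N\Rm\le2/C_0$. Define
\[
\varepsilon_e^2=R_e\{N\log N+g(R_e)+\log(1/\delta)\}.
\]

\begin{lemma}[Location of the MLE]\label{l:mle}
Let $\eta\in(0,1/3]$, and let $C_0$ be large enough in terms of $\eta$ alone. On $\cE_\delta$, at every $K$ satisfying \eqref{E} or \eqref{R}, the MLE exists and is unique. Moreover, $\osc(\hat\theta-\theta^*)\le\eta$, and $|\hat\theta_e-\theta_e^*|\le C\varepsilon_e$ for every pair $e$.
\end{lemma}

\begin{proof}
Let $\mathcal B=\{D\in\cC:\osc(D)\le\eta\}$. For $D\in\mathcal B$, define
\[
\tilde w_e=k_e\int_0^1\sigma'(\theta_e^*+tD_e)\,dt,\qquad T(D)=L_{\tilde w}^{-1}S .
\]
The map $T$ is continuous, and $T(D)=D$ is equivalent to $\nabla\ell_K(\theta^*+D)=0$. By \eqref{e:sc}, $w^*\le\frac32\tilde w$. Fix a pair $e$ and let $\varphi=L_{\tilde w}^{-1}x_e$, so that $T(D)_e=\varphi^\top S$. Each $\psi=f(\varphi)$ of Lemma~\ref{l:el} satisfies \eqref{e:adm} for every $r\ge\|\psi\|_\infty$.

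First take $\psi=\varphi$, $n=N$ and $r=\frac32R_e$. Then $r\Gamma(n,r)\le C\varepsilon_e^2$, so Lemma~\ref{l:score} gives a universal $C_1$ such that
\begin{equation}\label{e:pair}
|T(D)_e|\le C_1\varepsilon_e\qquad\text{whenever }\varepsilon_e\le1/C_1 .
\end{equation}
Let $\omega=1/C_0+\sup_{0<r\le3/C_0}rg(r)$, which tends to $0$ as $C_0\to\infty$. Under \eqref{R} we have $\varepsilon_e^2\le\omega$, so $|T(D)_e|\le\eta$ for large $C_0$.

Under \eqref{E}, put $r_2=3/\lambda_K$ and $r_1=N^{-1/3}r_2$. Note that $\|\varphi\|\le r_2$. Let $\psi^{(1)}$ be $\varphi$ truncated to $[-r_1,r_1]$, and let $\psi^{(2)}=\varphi-\psi^{(1)}$. Both vectors have the form $f(\varphi)$, and $\psi^{(2)}$ has at most $r_2^2/r_1^2=N^{2/3}$ non-zero coordinates. Since $N^{2/3}\log(2N^2)\le CN$, both $r_1\Gamma(N,r_1)$ and $r_2\Gamma(N^{2/3},r_2)$ are at most $C\omega$. Two applications of Lemma~\ref{l:score} give $|T(D)_e|\le C\sqrt\omega\le\eta$ for large $C_0$.

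In either case $T$ maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point $D$. The comparison graph is connected, so $\ell_K$ is strictly concave on $\cC$, and $\hat\theta=\theta^*+D$. The last claim is \eqref{e:pair} if $\varepsilon_e\le1/C_1$. Otherwise it follows from $|D_e|\le1/3$.
\end{proof}

\begin{lemma}[Location of the posterior]\label{l:mean}
There is $c_1=c_1(\beta,s)\in(0,1]$ with the following property. If the MLE exists, $\osc(\hat\theta-\theta^*)\le1/3$ and $N\Rm\le c_1$, then
\[
\osc(m-\theta^*)\le1,\qquad\rho_K\le3\Rm\le c_0,\qquad\E_\Pi\|\theta-\hat\theta\|_J^2\le CN .
\]
\end{lemma}

\begin{proof}
Let $\chi(t)=t^2/(1+|t|)$, which is convex. By \eqref{e:sc},
\begin{equation}\label{e:chi}
t\{\sigma(a+t)-\sigma(a)\}\ge\sigma'(a)|t|\{1-\exp(-|t|)\}\ge\sigma'(a)\chi(t).
\end{equation}
Integration by parts gives $\E_\Pi[(\theta-\hat\theta)^\top\nabla V]=N-1$. Here $\nabla V(\theta)=\sum_ek_e\{\sigma(\theta_e)-\sigma(\hat\theta_e)\}x_e+s^{-2}\theta$, and $(\theta-\hat\theta)^\top\theta\ge-\|\hat\theta\|^2/4$. Put $D=m-\hat\theta$. Then \eqref{e:chi} and Jensen's inequality yield
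\[
\frac{\|D\|_{\hat J}^2}{1+\osc(D)}\le\sum_ew_e(\hat\theta)\chi(D_e)\le N+\frac{\|\hat\theta\|^2}{4s^2}\le CN .
\]
Let $X=\|D\|_J/\sqrt N$. We have $J\preceq\frac32\hat J$ and $\osc(D)\le\sqrt{N\Rm}\,X\le X$. Hence $X^2\le C(1+X)$, which gives $X\le C$ and $\osc(D)\le C\sqrt{c_1}$.

For small $c_1$, it follows that $\osc(m-\theta^*)\le1$. Then $H\succeq J/3$ and $\rho_K\le3\Rm\le c_0$. Lemma~\ref{l:cov} gives $\Sigma\preceq6J^{-1}$, and so $\E_\Pi\|\theta-\hat\theta\|_J^2=\tr(J\Sigma)+\|D\|_J^2\le CN$.
\end{proof}

For the last lemma, fix $N$ and let the experiment run forever. Call a pair \emph{persistent} if it is compared infinitely often, and let $\mathcal G_\infty$ be the graph of persistent pairs.

\begin{lemma}[What the posterior learns]\label{l:disc}
Almost surely, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\sup_K\E_\Pi\|\theta\|^2<\infty$. If both items of $e$ lie in one component of $\mathcal G_\infty$, then $\E_\Pi(\theta_e-\theta_e^*)^2\to0$.
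\item Let $\cA$ be a component that omits some item, and let $\eta>0$. Each of the events
\[
\Big\{\min_{i\in\cA}\theta_i\ge\max_{j\notin\cA}\theta_j+1\Big\},\qquad\Big\{\max_{i\in\cA}\theta_i\le\min_{j\notin\cA}\theta_j-1\Big\}
\]
has posterior probability bounded away from zero for large $K$. This remains true if we also require $|\theta_e-\theta^*_e|\le\eta$ for all pairs $e$ within $\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_0<\infty$ be the total number of comparisons of non-persistent pairs. By the martingale strong law, the observed win frequency $\hat p_{ij}$ of each persistent pair tends to $\sigma(\theta_i^*-\theta_j^*)$ almost surely. Fix an outcome where this happens.

(i) Let $\tilde\theta$ be the posterior mode and $D=\tilde\theta-\theta^*$. Summing the equation $\nabla V(\tilde\theta)=0$ over a set $F$ of items gives
\begin{equation}\label{e:cut}
\Big|\sum_{\substack{i\in F,\ j\notin F\\ (i,j)\text{ persistent}}}k_{ij}\{\sigma(\tilde\theta_i-\tilde\theta_j)-\hat p_{ij}\}+s^{-2}\sum_{i\in F}\tilde\theta_i\Big|\le n_0 .
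\end{equation}
Taking $F$ to be a component $\cA$ shows that the average of $D$ over $\cA$ is bounded. Suppose that the range of $D$ on $\cA$ does not tend to zero. Then, along a subsequence, there are a fixed $\gamma>0$ and a fixed non-empty $F\subsetneq\cA$ with $\min_FD\ge\max_{\cA\setminus F}D+\gamma$. At least one persistent pair leaves $F$, and all such pairs end in $\cA\setminus F$. Hence the first sum in \eqref{e:cut} tends to $+\infty$. The second sum is bounded below, because the average of $D$ over $F$ is at least its average over $\cA$. This is a contradiction. Thus $\tilde\theta$ is bounded, and $D_e\to0$ within components.

The identity $\E_\Pi[(\theta-\tilde\theta)^\top\{\nabla V(\theta)-\nabla V(\tilde\theta)\}]=N-1$ and \eqref{e:chi} give
\[
s^{-2}\E_\Pi\|\theta-\tilde\theta\|^2+\sum_ek_e\sigma'(\tilde\theta_e)\,\E_\Pi\chi(\theta_e-\tilde\theta_e)\le N .
\]
So the second moments are bounded, and $\theta_e\to\theta_e^*$ in posterior probability for persistent $e$. Summing along paths extends this to all pairs within a component. By (T3) the fourth moments are bounded as well, so the convergence holds in mean square.

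(ii) Choose $M$ large. By (i), the set $B$ on which $\|\theta\|\le M$ and $|\theta_e-\theta^*_e|\le\eta$ within $\cA$ eventually has posterior mass at least $1/2$. Let $u=(2M+1)(\mathbf 1_\cA-|\cA|\mathbf 1/N)$. The translates $B+u$ and $B-u$ lie in the two required events. Translation by $\pm u$ leaves every persistent difference unchanged, so on $B$ it changes $V$ by an amount bounded uniformly in $K$. Both translates therefore have mass bounded away from zero.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Convergence under arbitrary pair selection]
Let Assumptions 1--3 hold.
\begin{enumerate}[label=(\roman*)]
\item There is a universal $C$ such that, for every data set and every linear map $A$ from $\cC$ onto $\R^q$,
\[
\TV\big(\Pi_K(A\theta\in\cdot),\ \cN(Am,AH^{-1}A^\top)\big)\le C\sqrt{q\rho_K}.
\]
\end{enumerate}
There are also $C_0$ and $C$, depending only on $\beta$ and $s$, such that for every $\delta\in(0,1)$ the following hold with probability at least $1-\delta$, simultaneously for all $K$.
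\begin{enumerate}[label=(\roman*),start=2]
\item If \eqref{E} or \eqref{R} holds, then the MLE exists, $\rho_K\le3\Rm$, and
\[
\E_\Pi\left[\max_e\frac{(\theta_e-\theta_e^*)^2}{R_e\{N\log N+\log\log(3+1/R_e)+\log(1/\delta)\}}\right]\le C .
\]
\item If \eqref{E} holds, then
\[
\TV\big(\Pi_K,\ \cN_\cC(\hat\theta,\hat J^{-1})\big)\le C\sqrt{N/\lambda_K}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{l:gauss}(i) when $\rho_K\le c_0$. Otherwise it is trivial for $C\ge c_0^{-1/2}$.

For the other parts, work on $\cE_\delta$. Take $C_0\ge\max(2/c_1,s^{-2})$ large enough for Lemma~\ref{l:mle} with $\eta=1/3$. Then Lemma~\ref{l:mean} applies. Part (ii) follows from these two lemmas and the bound
\[
(\theta_e-\theta_e^*)^2\le2R_e\|\theta-\hat\theta\|_J^2+C\varepsilon_e^2 .
\]

For (iii), we have $\rho_K\le6/\lambda_K$. By (i), the posterior is within $C\sqrt{N/\lambda_K}$ of $\cN_\cC(m,H^{-1})$. It remains to compare the two Gaussians. Put $D=m-\hat\theta$. Then
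\[
\nabla V(m)=\bar JD+s^{-2}m,\qquad\bar J=\int_0^1J(\hat\theta+tD)\,dt\succeq J/3 .
\]
Also $H\preceq4J$ and $\|m\|\le(\beta+1)\sqrt N$. Take the inner product with $D$ and use Lemma~\ref{l:gauss}(iii):
\[
\tfrac13\|D\|_J\le2\|\nabla V(m)\|_{H^{-1}}+\frac{\|m\|}{s^2\sqrt{\lambda_K}}\le C\sqrt{N/\lambda_K}.
\]
Hence $\osc(D)\le\sqrt{\Rm}\,\|D\|_J\le C\sqrt N/\lambda_K$. By \eqref{e:sc} and the bound $s^{-2}I\preceq C\hat J/\lambda_K$, the eigenvalues $\kappa_l$ of $\hat J^{-1/2}H\hat J^{-1/2}$ satisfy $|\kappa_l-1|\le C\sqrt N/\lambda_K$. This is at most $1/2$ for large $C_0$. Therefore
\[
\mathrm{KL}\big(\cN_\cC(\hat\theta,\hat J^{-1})\,\|\,\cN_\cC(m,H^{-1})\big)=\tfrac12\|D\|_H^2+\tfrac12\sum_l(\kappa_l-1-\log\kappa_l)\le C\Big(\frac N{\lambda_K}+\frac{N^2}{\lambda_K^2}\Big).
\]
Since $N\le\lambda_K$, Pinsker's inequality completes the proof.
\end{proof}

\noindent\textbf{Remark.} The theorem holds at data-dependent stopping times, and it allows $N$ and the selection method to vary with the budget. In particular, the BvM theorem holds whenever $\lambda_K/N\to\infty$ in probability. Part (i) reaches much sparser designs. Suppose that the fitted scores have bounded range and that $\lambda_{\min}(\sum_ek_ex_ex_e^\top)\ge cK/N$. Then $\rho_K\le CN/K$. For a fixed number of contrasts, the number of comparisons per item needed for a given accuracy of approximation then does not grow with $N$.

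\subsection{Corollaries}

\begin{corollary}[The exact condition for a fixed number of items]\label{c:iff}
Fix $N$, $\theta^*$ and any selection method. Almost surely, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal G_\infty$ is connected;
\item $\lambda_K\to\infty$;
\item $\Pi_K(\|\theta-\theta^*\|>\eta)\to0$ for every $\eta>0$.
\end{enumerate}
If the true scores are distinct, these are also equivalent to each of:
\begin{enumerate}[label=(\alph*),start=4]
\item the posterior probability of the true ranking tends to $1$;
\item $\mathrm{PSR}\to1$.
\end{enumerate}
Almost surely on the event (a), and for every pair $e$,
\[
\TV\big(\Pi_K,\cN_\cC(\hat\theta,\hat J^{-1})\big)=O(\lambda_K^{-1/2}),\qquad\E_\Pi(\theta_e-\theta_e^*)^2=O\big(R_e\log\log(1/R_e)\big).
\]
\end{corollary}

\begin{proof}
Under (a), the weights $w_e^*$ diverge along a spanning tree, which gives (b). The union of the events $\cE_{1/n}$, $n\geq2$, has probability one. On each of them, (b) implies \eqref{E} for all large $K$, and the theorem gives both rates. In particular $\E_\Pi\|\theta-\theta^*\|^2\to0$. This implies (c), and also (d) and (e) when the scores are distinct.

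If (a) fails, the two events of Lemma~\ref{l:disc}(ii) retain positive mass. They are a positive distance apart and share no ranking. Hence (c) and (d) fail, and $\tr\Sigma$ stays bounded away from zero. Since $m$ is bounded, (e) fails too.
\end{proof}

Corollary~\ref{c:iff} contains the main theorem of~\cite{source}. Either of their Assumptions 5b and 5c makes $\lambda_K$ grow linearly, so the BvM error is $O(K^{-1/2})$. Under 5c, $\hat J/K$ has the same limit as $J/K$ by \eqref{e:sc}, which gives their limiting Gaussian.

\begin{corollary}[Greedy selection needs no added exploration]\label{c:greedy}
Fix $N$ and distinct true scores. Under either selector of Section~\ref{s:sel}, $\mathcal G_\infty$ is almost surely connected, so all conclusions of Corollary~\ref{c:iff} hold. Under entropy selection, $\mathcal G_\infty$ is almost surely the path $\mathcal P$ that joins neighbours in the true ranking, and
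\[
\frac{k_e}{K}\to\frac{1/a_e}{\sum_{e'\in\mathcal P}1/a_{e'}}\quad\text{for }e\in\mathcal P,\qquad\text{where }a_e=(\theta_e^*)^2\sigma'(\theta_e^*).
\]
For $N\ge3$, entropy selection thus violates Assumption~5b of~\cite{source}, while every conclusion of their main theorem holds.
\end{corollary}

\begin{proof}
After a finite time, only persistent pairs are selected. Suppose that $\mathcal G_\infty$ is disconnected. We reach a contradiction by finding a pair that is eventually preferred to every persistent pair.

Under entropy selection, Lemma~\ref{l:disc}(i) gives $\zeta_e\to\infty$ for persistent $e$. If $e$ joins two components, then $m_e$ is bounded, and $v_e$ is bounded away from zero by Lemma~\ref{l:disc}(ii). So $\zeta_e$ stays bounded, as required.

Under KG-Entropy, the gain of a persistent pair is at most $I(\theta;y)$. This tends to zero because $\sigma(\theta_e)$ concentrates at a constant. Now let $i$ and $j$ be the truly best items of two different components. Let $y$ indicate that $i$ beats $j$, and put $p=\E_\Pi\sigma(\theta_i-\theta_j)$. By Lemma~\ref{l:disc}(ii), there is $\kappa>0$ such that the event $\{i\text{ ranks first},\ \theta_i-\theta_j\ge1\}$ eventually has mass at least $\kappa$, and likewise with $i$ and $j$ exchanged. At times when $p\le1/2$,
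\[
P(y=1,\ i\text{ ranks first})-p\,P(i\text{ ranks first})=\E_\Pi[\sigma(\theta_i-\theta_j)-p;\ i\text{ ranks first}]\ge\kappa\{\sigma(1)-\tfrac12\}.
\]
Pinsker's inequality then gives $I(\mathrm{rank}_i;y)\ge2\kappa^2\{\sigma(1)-\frac12\}^2$. When $p>1/2$, the same bound holds for $I(\mathrm{rank}_j;y)$. So the gain of $(i,j)$ stays bounded away from zero. This proves connectivity for both selectors.

It remains to find the allocation under entropy selection. If $m_i>m_j>m_l$, then $\zeta_{il}>\min(\zeta_{ij},\zeta_{jl})$, because $\Sigma\succ0$ gives $\sqrt{v_{il}}<\sqrt{v_{ij}}+\sqrt{v_{jl}}$. Since $m\to\theta^*$, only pairs in $\mathcal P$ can be persistent, and connectivity forces $\mathcal G_\infty=\mathcal P$.

Thus $H$ is a bounded matrix plus a path Laplacian whose smallest eigenvalue diverges. For $e\in\mathcal P$, Lemma~\ref{l:gauss}(ii) gives $v_e\sim1/\{k_e\sigma'(\theta_e^*)\}$, and so $\zeta_e^2\sim a_ek_e$. Compare $e$ with $e'\in\mathcal P$ at the last time up to $K$ when $e$ was chosen. That time tends to infinity, so the counts at time $K$ satisfy $a_e(k_e-1)\le(1+o(1))a_{e'}k_{e'}$. By symmetry $a_ek_e\sim a_{e'}k_{e'}$, which gives the stated frequencies. In particular $J/K$ has a positive definite limit.
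\end{proof}

\section{Examples and Discussions}\label{s:ex}

\subsection{The BvM rate is optimal}
The first example needs no adaptivity, and it rules out every choice of centre and covariance.

\begin{proposition}[Round robin]\label{p:rr}
Let $\|\theta^*\|_\infty\le\beta$ and $\|\theta^*\|^2\ge b^2N$ with $b>0$. There are $c>0$ and $k_0$, depending only on $b,\beta,s$, with the following property. If every pair is compared $k\ge k_0$ times, then $\lambda_K\asymp Nk$, and with probability at least $1-\exp(-N)$ every Gaussian law $\gamma$ on $\cC$ satisfies
\[
\TV(\Pi_K,\gamma)\ge c\sqrt{N/\lambda_K}.
\]
\end{proposition}

\begin{proof}
Constants here may also depend on $b$. Since $\sum_ex_ex_e^\top=NI$ on $\cC$, all eigenvalues of $J$ are of order $Nk$. Take $\delta=\exp(-N)$ and $k_0$ large. On $\cE_\delta$, Lemma~\ref{l:mle} gives $\osc(\hat\theta-\theta^*)\le b/4$, and part (iii) of the theorem applies.

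We may assume that $\TV(\Pi_K,\gamma)\le k^{-1/2}$. Then $\gamma=\cN_\cC(a,Q^{-1})$ is non-degenerate and is within $Ck_0^{-1/2}$ of $\cN_\cC(\hat\theta,\hat J^{-1})$. For large $k_0$, comparing one-dimensional projections gives $\hat J/2\preceq Q\preceq2\hat J$ and $\|a-\hat\theta\|_{\hat J}\le1$. Hence the eigenvalues of $Q$ are of order $Nk$, and $\|a-\theta^*\|_\infty\le b/2$. In particular $\|a\|^2\ge b^2N/4$.

Let $z\sim\cN_\cC(0,Q^{-1})$, and put $\Delta(z)=V(a+z)-V(a-z)$. Write $\Delta=P+\Omega$, where
\[
P(z)=2\nabla V(a)^\top z+\langle T,z^{\otimes3}\rangle,\qquad T=\frac k3\sum_e\sigma''(a_e)x_e^{\otimes3}.
\]
On bounded intervals $t\sigma''(t)\le-ct^2$, so
\[
\sum_ia_iT_{iii}=\frac k3\sum_ea_e\sigma''(a_e)\le-ckN\|a\|^2 .
\]
By Cauchy--Schwarz, $\|T\|_{\mathrm{HS}}^2\ge ck^2N^3$. The third Hermite component of $P$ therefore gives
\[
\E P^2\ge6\|T\|_{\mathrm{HS}}^2/\lambda_{\max}(Q)^3\ge c/k .
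\]
A polynomial of degree at most three in Gaussian variables satisfies $\E P^4\le3^6(\E P^2)^2$~\cite[Chapter 5]{Janson}. By the Paley--Zygmund inequality, $|P|\ge c/\sqrt k$ with probability at least $c$.

The remainder $\Omega$ is odd, so it has mean zero. Its gradient is
\[
k\sum_e\{\sigma(a_e+z_e)+\sigma(a_e-z_e)-2\sigma(a_e)-\sigma''(a_e)z_e^2\}x_e,
\]
and each bracket is at most $Cz_e^4$ in absolute value. By (T1) and \eqref{e:th}, $\E\Omega^2\le Ck\sum_e\E z_e^8\le C/k^3$. For large $k_0$, Chebyshev's inequality now shows that $|\Delta|\ge c/\sqrt k$ with probability at least $c$.

Finally, let $f=d\Pi_K/d\gamma$. Since $\gamma$ is symmetric about $a$, we have $\Delta(z)=\log f(a-z)-\log f(a+z)$. The inequality $|x-1|\ge\frac12\min(1,|\log x|)$ gives
\[
4\TV(\Pi_K,\gamma)=\E|f(a+z)-1|+\E|f(a-z)-1|\ge\tfrac12\E\min(1,|\Delta|)\ge c/\sqrt k.\qedhere
\]
\end{proof}

Part (iii) of the theorem is therefore optimal for every $N$, and so is part (i) at $q=N-1$. In this design the distance to the nearest Gaussian has exact order $N/\sqrt K$.

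\subsection{The factor $N\log N$ is necessary}
Part (ii) gives consistency in the maximum norm under every selection method if $\Rm N\log N\to0$ in probability. We now show that no small constant can replace this limit. The construction is a Swiss tournament whose matches grow geometrically in length. Accumulating bias over many scales is also the idea behind the regression example of~\cite{Latt}.

\begin{proposition}[Swiss tournament]\label{p:swiss}
There are a universal $c>0$ and $N_0=N_0(s)$ with the following property. Let $N=2^n\ge N_0$, let $k\ge1$ be an integer, and let $\theta^*=0$. There is a selection method with a fixed budget $K$ for which $\Rm N\log N\le3/k$ always holds, and with probability at least $1/2$,
\[
\Pi_K\{\osc(\theta-\theta^*)\ge c/\sqrt k\}\ge1/2 .
\]
\end{proposition}

\begin{proof}
\emph{The design.} Start with all items in one block. In round $l=0,\dots,n-1$ there are $2^l$ ordered blocks of size $N2^{-l}$. Pair off the items within each block, and let each pair play a match of $k4^l$ comparisons, with ties broken by label. The winners form the upper half of the block and the losers form the lower half. These halves are the blocks of the next round. After $n$ rounds the items are totally ordered. Finally, compare each pair of neighbours in this order $W=MknN^2$ times, where $M$ is a universal integer chosen below.

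Let $L$ be the unit-weight Laplacian of the final path. For a match $e$ in round $l$, Cauchy--Schwarz bounds $u_e^2$ by $N2^{-l}$ times the sum of $u_{e'}^2$ over the path edges $e'$ in its block. A block has $N2^{-l}/2$ matches, so each round contributes at most $(kN^2/2)L$ to $\sum_ek_ex_ex_e^\top$. Hence
\[
\frac W4L\preceq J\preceq\Big(1+\frac1{2M}\Big)\frac W4L,\qquad\Rm\le\frac{4N}W=\frac4{MknN}.
\]
In particular $\Rm N\log N\le3/(Mk)$.

\emph{Linearisation.} Put $\eta=2^{-15}$ and $\delta=1/10$. Choose $M\ge1/\eta$ so large that \eqref{R} holds with the constant of Lemma~\ref{l:mle}. With probability at least $9/10$, we then have $\osc(\hat\theta)\le\eta$ and $\hat\theta=L_{\tilde w}^{-1}S$, where $L_{\tilde w}$ lies between $(1-\eta)WL/4$ and $(1+\eta)WL/4$.

Let $e$ join the top and bottom items. For $1\le j<N$, let $F_j$ be the sum of the coordinates of $S$ over the top $j$ items. On a path,
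\[
x_e^\top L^{-1}S=\sum_jF_j,\qquad S^\top L^{-1}S=\sum_jF_j^2,\qquad x_e^\top L^{-1}x_e=N-1 .
\]
Therefore
\begin{equation}\label{e:sw}
\frac W4\hat\theta_e\ge\sum_jF_j-2\eta\Big(N\sum_jF_j^2\Big)^{1/2}.
\end{equation}
Define the margin $\xi\ge0$ of a match as the winner's number of wins minus half the match length. Then $F_j=F_j'+F_j''$. Here $F'_j$ is the sum of the margins of the matches whose players end on opposite sides of cut $j$. The $F''_j$ come from the last stage, and are independent centred $\mathrm{Binomial}(W,1/2)$ variables.

\emph{The main term.} In round $l$ the margins are independent, with $\E\xi^2=k4^l/4$ and $\E\xi^4\le3(\E\xi^2)^2$. By Paley--Zygmund, $\xi\ge\sqrt k\,2^l/4$ with probability at least $3/16$. Call such a match decisive. By Hoeffding's inequality, with probability at least $1-n\exp(-N/256)$ every round has at least $N/16$ decisive matches.

Suppose a block has $\nu$ decisive matches. Their winners end in distinct places of its upper half, and their losers in distinct places of its lower half. The final distances between opponents thus sum to at least $\nu^2$. Over the $2^l$ blocks of the round, they sum to at least $(N/16)^22^{-l}$. Each margin enters $\sum_jF_j'$ multiplied by this distance, so
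\[
\sum_jF_j'\ge2^{-10}nN^2\sqrt k .
\]
The variance of $\sum_jF_j''$ is at most $MknN^3/4$. By Chebyshev's inequality, $\sum_jF_j\ge2^{-11}nN^2\sqrt k$ with probability tending to one as $N\to\infty$, uniformly in $k$.

\emph{The error term.} In each round, cut $j$ splits at most one block, whose position is deterministic. Minkowski's inequality gives
\[
\{\E(F_j')^2\}^{1/2}\le\sum_{l<n}\frac{N2^{-l}}2\cdot\frac{\sqrt k\,2^l}2=\frac{nN\sqrt k}4 .
\]
For $n\ge M$, it follows that $\E F_j^2\le kn^2N^2$. Hence $\sum_jF_j^2\le10kn^2N^3$ with probability at least $9/10$.

For large $N$, all these events hold together with probability at least $3/4$. Then \eqref{e:sw} gives $\hat\theta_e\ge2^{-10}/(M\sqrt k)$. Since $N\Rm\le4/(kn)$, Lemma~\ref{l:mean} applies for $N\ge N_0(s)$, and gives $\E_\Pi(\theta_e-\hat\theta_e)^2\le C/(kn)$. After enlarging $N_0$, Markov's inequality proves the claim with $c=2^{-11}/M$.
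\end{proof}

With $k$ fixed and $N\to\infty$, the posterior is inconsistent in the maximum norm, although $\Rm N\log N\le3/k$. Equal true scores are not essential, because the law of a finite experiment is continuous in $\theta^*$. The iterated logarithm in part (ii) is also needed in any bound that is uniform in $K$. This follows from the law of the iterated logarithm when $N=2$.

\section{Conclusions}\label{s:con}
The Bayesian BT posterior needs neither a positive sampling frequency for every pair nor a limiting design. Under any selection method, its distance from the usual Gaussian is at most of order $\sqrt{N/\lambda_K}$, and it is uniformly consistent once $\Rm N\log N\to0$. Both statements are sharp. For fixed $N$ and distinct scores, consistency is equivalent to connectivity of the persistent pairs, and also to the observable event $\mathrm{PSR}\to1$.

The results have some limits. Like the proof in~\cite{source}, they use a Gaussian prior with fixed variance and the exact posterior. Corollary~\ref{c:iff} applies to KG-Tau, KG-SSR and the moment-matched selectors of~\cite{source}, but we have not determined whether their persistent graphs are connected. Proposition~\ref{p:swiss} concerns the posterior and is not a minimax bound. Finally, Gaussian posterior shape under adaptive sampling does not by itself imply frequentist coverage~\cite{DNJ}.

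\end{document}
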